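# On the Limits of Greedy Learning of Networks from Majority Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `Waterfall` algorithm of Chistikov, Estrada, Paterson and Turrini searches greedily for a set of influencers that explains an agent's observed majority updates. In simulations it fails rarely, with little apparent dependence on the network, and only inside a cone of sample and network sizes. We ask how many influencers an agent can have if the algorithm is to be reliable at every sample size. For $n$ agents with uniformly random opinions, we prove that the answer is $\Theta(\sqrt n)$. An agent with $d$ influencers, where $\sqrt n\ll d\le n^{1-\varepsilon}$, defeats the algorithm throughout a window running from $\Theta(\sqrt n\ln n)$ to $\Theta(d\ln n)$ examples. For linear degrees, the window closes sharply at $2\pi d\ln n$. Success below the window follows from a version of the Kahn–Kalai–Linial inequality.

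**Keywords:** Social Networks, Majority Dynamics, Greedy Algorithms, Binary Perceptron, Influences of Boolean Functions

## 1 Introduction

An observer of a social network can often record opinions without seeing who listens to whom. Under majority dynamics, each recorded update constrains an agent's unknown influencers, and the observer wants a set of agents that meets all these constraints.

Chistikov, Estrada, Paterson and Turrini [1] showed that this task is NP-hard and proposed a greedy heuristic, the `Waterfall`. They proved that it succeeds when a solution with at most two agents exists, or when it comes within one agent of a solution. On random networks with up to 50 agents, it succeeded in over 98% of trials. The failures appeared insensitive to topology and lay between two lines in the plane of network size and sample size. Their probability was left for future work.

A failure region of this shape means that a learner can succeed on a small sample and then fail after collecting more data. We ask which agents are safe from this effect, whatever the size of the sample.

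### 1.1 Our Contribution

Consider a target agent with $d$ influencers among $n$ other agents, observed on $m$ independent uniform labellings. Ties in the `Waterfall` are broken uniformly at random, as in the experiments of [1]. Both $d$ and $m$ may depend on $n$, and *whp* means with probability tending to $1$ as $n\to\infty$.

**Theorem 1.** Fix $\varepsilon\in(0,\frac12)$ and let $1\le d\le(1-\varepsilon)n$. There are absolute constants $c,C>0$, and constants $c_\varepsilon,C_\varepsilon>0$, such that whp the `Waterfall`

1. succeeds if $m\le c_\varepsilon\sqrt n\ln n$;
2. fails if $d\le cn$ and $C\sqrt n\ln n\le m\le\frac12d\ln(n/d)$;
3. succeeds if $m\ge100\,d\ln n$, or if $d\to\infty$ and $m\ge(2\pi+\varepsilon)d\ln n$;
4. fails if $d\ge\varepsilon n$ and $C_\varepsilon n\le m\le(2\pi-\varepsilon)d\ln n$.

Failure means that all $n$ restarts of the algorithm fail, although a solution exists.

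**Corollary 1.** Let $d\le(1-\varepsilon)n$. There are $c',C'>0$, depending only on $\varepsilon$, such that
$$\sup_m\ \mathbb P(\text{the Waterfall fails on }m\text{ examples})\ \longrightarrow\ \begin{cases}0&\text{if }d\le c'\sqrt n,\\ 1&\text{if }d\ge C'\sqrt n.\end{cases}$$

*Proof.* If $d\le c_\varepsilon\sqrt n/100$, parts 1 and 3 cover every $m$. If $C'\sqrt n\le d\le cn$, apply part 2 with $m=\lceil C\sqrt n\ln n\rceil$. If $d>cn$, apply part 4 with $m=\lceil d\ln n\rceil$ and with $\min(\varepsilon,c)$ in place of $\varepsilon$. ∎

So asymptotically the degree does matter, and neither side of the observed cone is a line. When $d$ is a small constant multiple of $n$, failures occur both with $m/n\to0$ and with $m/n\to\infty$.

### 1.2 Related Literature

Finding influencers amounts to training a perceptron with weights in $\{0,1\}$, whose worst-case hardness goes back to Pitt and Valiant [2].

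For large samples, ranking the variables by their correlation with the outcome is known to work. Fang and Venkatesh [3] treat $\pm1$ weights. Mazumdar and Sangwan [4] recover $d$-sparse binary vectors from $O(d\log n)$ Gaussian one-bit measurements. The order of magnitude in part 3 is therefore expected. Its proof uses a run restricted to the true support, a device from the analyses of orthogonal matching pursuit by Tropp and Gilbert [5] and by Fletcher and Rangan [6].

For small samples, the closest work concerns the perceptron with $\pm1$ weights and no planted solution. Kim and Roche [7] satisfy linearly many random constraints in polynomial time, and Jo and Lee [8] determine the exact threshold for online algorithms. These algorithms expose fresh columns at each stage. The `Waterfall` rescans the same columns at every step, and its input is conditioned on a planted solution. We know of no earlier analysis that yields the scale $\sqrt n\ln n$, the failure window, or the critical degree.

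Lemma 2 adapts the hypercontractive argument of Kahn, Kalai and Linial [9]. Lemma 4 uses the second-moment and overlap method familiar from all-or-nothing transitions, as in Reeves, Xu and Zadik [10].

### 1.3 Paper Structure

Section 2 describes the model and the algorithm. Sections 3 and 4 prove parts 1 and 2 of Theorem 1, and Section 5 proves parts 3 and 4. Section 6 discusses the remaining ranges. The lemmas are proved in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Social Networks and Matching Transformations

Let $N=[n]$ and let $G\subseteq N$ be the influencer set, with $|G|=d$. Agents in $N\setminus G$ are *outsiders*. By symmetry, we may take $G$ to be uniformly random.

Write $x_{kj}=1$ if agent $j$ disagrees with the target in labelling $k$, and $x_{kj}=-1$ otherwise. These signs are independent and uniform. The target changes opinion when $b_k:=\mathbf 1(\sum_{j\in G}x_{kj}\ge1)$ equals $1$. The *matching transformation* of [1] is the matrix $M_{kj}=(2b_k-1)x_{kj}$. For $F\subseteq N$, define
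$$s_k(F)=\sum_{j\in F}M_{kj}-b_k,\qquad R(F)=\{k:s_k(F)\le0\},\qquad \mathrm{sc}_j(F)=\sum_{k\in R(F)}M_{kj}.$$
The set $F$ reproduces all observed updates, and is called *feasible*, exactly when every $s_k(F)\ge0$. The rows in $R(F)$ are those that *need rescuing* in [1]. We call $\mathrm{sc}_j(F)$ the *score* of $j$.

Given $G$ and $b$, the rows of $M$ are independent and uniform subject to $s_k(G)\ge0$, an event of probability at least $\frac14$. Let $\mathbb Q$ be the law obtained by replacing $M$ with an independent uniform sign matrix. Then
$$\mathbb P\le4^m\,\mathbb Q,\quad\text{and}\quad\mathbb P\le4\,\mathbb Q\ \text{ on events concerning one row.}\tag{1}$$

### 2.2 The Waterfall

A *run* starts from $F_1=\{j_1\}$, where $j_1$ is its *source*. At step $t$, each $j\notin F_t$ receives the *key* $\mathrm{sc}_j(F_t)+\omega_{tj}$. The *priorities* $\omega_{tj}$ are independent and uniform on $(0,1)$, so they break ties uniformly. The agent $j_{t+1}$ with the largest key wins, and $F_{t+1}=F_t\cup\{j_{t+1}\}$.

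We continue every run until $F_n=N$. The `Waterfall` tries all sources, so it succeeds exactly when $\emptyset$ or some $F_t$ in some run is feasible.

A winner has lost all earlier steps, which can only bias its other entries downwards. The following lemma makes this precise.

**Lemma 1.** Fix a source and another agent $j$. Condition on information that includes $b$, the priorities and all columns other than $j$, and suppose that column $j$ then has independent entries. Let $(F'_t)$ be the run in which $j$ is barred. If $\Psi$ is an increasing function of the entries of column $j$ outside $R(F'_t)$, then
$$\mathbb E[\Psi\,\mathbf 1(j_{t+1}=j)]\le\mathbb E[\Psi]\ \mathbb P(j_{t+1}=j).$$
Moreover, $j_{t+1}=j$ implies $F_\tau=F'_\tau$ for all $\tau\le t$.

### 2.3 Probabilistic Tools

Let $S_t$ be a simple random walk and $p_t=\mathbb P(S_t\in\{0,1\})=\max_y\mathbb P(S_t=y)$. We use the standard estimates
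$$p_t\sim\sqrt{2/(\pi t)},\qquad p_t\ge(2t+2)^{-1/2},\qquad\mathbb P(S_t=y)=O\big(t^{-1/2}e^{-y^2/(8t)}\big),\tag{2}$$
and $\mathbb P(S_t>z\sqrt t)=e^{-(1+o(1))z^2/2}$ for $1\ll z\ll\sqrt t$.

Harris's inequality says that an increasing and a decreasing function of independent variables have nonpositive covariance [11]. For $g:\{\pm1\}^m\to[-1,1]$, put $\hat g(U)=\mathbb E[g(x)\prod_{k\in U}x_k]$ and $\hat g(k)=\hat g(\{k\})$. Bonami's inequality [12] gives
$$\sum_{U\subseteq[m]}3^{-|U|}\hat g(U)^2\le\|g\|_{4/3}^2\le\|g\|_1^{3/2}.\tag{3}$$
For a vector $y$, we write $\|y\|$ for its Euclidean norm and $y_+,y_-$ for its positive and negative parts.

## 3 Success on Small Samples

Imagine an extra outsider, the *ghost*, with a uniform column $x\in\{\pm1\}^m$ and its own priorities. It watches a run without affecting it. We show that if the run stays infeasible for long, the ghost's chance of losing every step depends strongly on $x$. That dependence would bias the unchosen columns by more than is possible.

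Fix sets $R_1,\dots,R_T\subseteq[m]$ and winning keys $w_1,\dots,w_T$, where $\lfloor w_t\rfloor$ is an attainable score on $R_t$. The ghost *loses* step $t$ if $\sum_{k\in R_t}x_k$ plus its priority is below $w_t$. Let $f(x)$ be the probability that it loses all $T$ steps, given $x$. This is a decreasing function. Call step $t$ *imperfect* if $\lfloor w_t\rfloor<|R_t|$.

**Lemma 2.** For every $\gamma>0$, the following holds for all sufficiently small $\nu>0$. Suppose that $\mathbb Ef\ge\frac12$, that $\sum_k\hat f(k)^2\le\nu^2$, and that with probability at least $\gamma$ the ghost beats the winning key at some imperfect step. Then
$$\sum_k|\hat f(k)|\ge\frac\gamma{100}\ln\frac1\nu.$$

**Lemma 3.** Fix a source and a time $t$, and let $V$ be the sum of the columns of the outsiders not in $F_t$. With probability at least $1-n^{-3}$, we have $\|V_-\|=O\big(\sqrt{n(m+\ln n)}\big)$.

*Proof of Theorem 1, part 1.* Follow the run from agent $1$ for $T=\lfloor\varepsilon n/8\rfloor$ steps, with $R_t=R(F_t)$. At least $6T$ outsiders remain unchosen throughout.

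Let $\mathcal H_t$ record $G$, $b$, the columns and priorities of $G$, the agents $j_1,\dots,j_t$ with their columns, and $w_1,\dots,w_{t-1}$. Given $\mathcal H_t$, the unchosen outsiders are independent copies of the ghost conditioned to lose steps $1,\dots,t-1$. We verify the hypotheses of Lemma 2.

**The mean.** Let $\delta_t$ be the probability that this conditioned ghost beats $w_t$. Let $\delta'_t$ be the probability that it beats the best outsider's key at step $t$. Then $\delta_t\le\delta'_t$, with equality when an outsider wins. Given $\mathcal H_t$, the variable $\delta'_t$ is the minimum of between $6T$ and $n$ independent uniforms.

Thus $\delta_t$ has conditional mean at most $1/(6T)$ and conditional second moment $O(T^{-2})$. Chebyshev's inequality for martingales gives, whp,
$$\mathbb Ef=\prod_t(1-\delta_t)\ge1-\sum_t\delta_t\ge\tfrac12.$$
Also, $\delta'_t<\varepsilon/(20n)$ has conditional probability at most $\varepsilon/20$. By Azuma's inequality, whp at most $\varepsilon T/10$ steps are won by an outsider and have $\delta_t<\varepsilon/(20n)$.

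**The imperfect steps.** Suppose that $F_1,\dots,F_{T+1}$ are all infeasible. The largest deficit $\max_k(-s_k(F_t))$ starts at no more than $2$ and stays positive. It rises by at most one at an imperfect step, and falls by one at any other step. Hence at least $(T-1)/2$ steps are imperfect.

Under $\mathbb Q$, the winners of these steps are independent of $G$. So the event that there are this many, but fewer than $\varepsilon T/5$ are outsiders, has $\mathbb Q$-probability $e^{-\Omega(n)}$. By (1) and $m=o(n)$, it also has $\mathbb P$-probability $o(1)$.

Outside the exceptional events, at least $\varepsilon T/10$ imperfect steps have $\delta_t\ge\varepsilon/(20n)$. The ghost first beats the winning key at one of them with probability at least
$$\frac12\cdot\frac{\varepsilon T}{10}\cdot\frac\varepsilon{20n}\ge\gamma:=\frac{\varepsilon^3}{4000}.$$

**The Fourier coefficients.** Let $V$ be the sum of the columns of the $n'\ge6T$ outsiders not in $F_{T+1}$. Then
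$$\mathbb E[V_k\mid\mathcal H_{T+1}]=n'\hat f(k)/\mathbb Ef\le0.$$
It follows that $n'(\sum_k\hat f(k)^2)^{1/2}\le\mathbb E[\|V_-\|\mid\mathcal H_{T+1}]$. Since $\|V\|\le n^2$, the exceptional event of Lemma 3 contributes at most $1$ to the right side whp, by Markov's inequality. Therefore, whp,
$$\Big(\sum_k\hat f(k)^2\Big)^{1/2}\le K_\varepsilon\sqrt{\frac{m+\ln n}{n}}\le n^{-1/5}$$
for a constant $K_\varepsilon$.

Lemma 2 and Cauchy–Schwarz now give
$$\frac\gamma{500}\ln n\le\sum_k|\hat f(k)|\le K_\varepsilon\sqrt{\frac{m(m+\ln n)}n}\le2K_\varepsilon c_\varepsilon\ln n.$$
This is false for small $c_\varepsilon$. So whp one of $F_1,\dots,F_{T+1}$ is feasible. ∎

## 4 Failure on Intermediate Samples

The algorithm ignores a row until it needs rescuing. If the ignored rows moved as random walks, order $m/\sqrt n$ rows or more would need rescuing at any time. The last agent added must rescue all of them, and no column can be expected to rescue more than $O(\ln n)$ prescribed rows without a miss.

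The difficulty is that true influencers also push the ignored rows upwards. We control this push with the next lemma, which limits how well any algorithm can locate $G$.

**Lemma 4.** Let $m\le\frac12d\ln(n/d)$ and $r=\lceil4d\sqrt{d/n}\,\rceil$. If $v\in\mathbb R^n$ is any function of $b$, $M$ and the priorities, then
$$\mathbb P\Big(\sum_{j\in G}v_j>\sqrt{2r}\,\|v\|\Big)\le\sqrt{2d}\,e^{-r/16}.$$

*Proof of Theorem 1, part 2.* The hypotheses imply $m,d\ge\sqrt n$, and hence $r\ge n^{1/4}$.

**Marking rows.** Put $\sigma_k=s_k(G)$ and $\psi(\sigma)=\min\{1,(\sigma_+/\sqrt d)^{200}\}$. Mark each row $k$ independently with probability $\psi(\sigma_k)$. The marks are used only in the analysis.

Given $G$, $b$, the marks, the priorities and the other columns, column $j$ has independent entries. Let $\beta_{kj}$ be the conditional mean of its entry in a marked row $k$. For an outsider, $\beta_{kj}=0$. For $j\in G$, put $\sigma'=\sigma_k-M_{kj}$. The odds of $+1$ against $-1$ are $\psi(\sigma'+1):\psi(\sigma'-1)$, so
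$$0\le\beta_{kj}\le1-\frac{\psi(\sigma'-1)}{\psi(\sigma'+1)}\le\frac{400}{\sigma'+1}\le\frac{400}{\sigma_k}.$$

The variables $\mathbf 1(k\text{ marked})(\sqrt d/\sigma_k)^4$ are independent and have $50$th moment at most $1$. Let $\mathcal E$ be the event that their sum is at most $2m$. The $50$th central moment of the sum is $O(m^{25})$, so $\mathbb P(\mathcal E^c)=O(m^{-25})=O(n^{-12})$. With $C_0=2\cdot400^4$, the event $\mathcal E$ implies each of the events
$$\mathcal E_j=\Big\{\sum_{k\text{ marked}}\beta_{kj}^4\le C_0m/d^2\Big\}.$$
Note that $\mathcal E_j$ is determined by the conditioning above.

**Influencers are not chosen in bursts.** Fix a source and a time $1\le T<n$. Put
$$a_u=C_1d^{-1/2}n^{1/8}u^{-5/8},\qquad A_t=\sum_{1\le\tau<t,\ j_{\tau+1}\in G}a_{T-\tau},$$
where $C_1$ is an absolute constant fixed below. Apply Lemma 4 with $v_{j_{\tau+1}}=(T-\tau)^{-5/8}$ for $1\le\tau<T-r$, and all other entries zero. Then $\|v\|\le2r^{-1/8}$. Since also $\sum_{u\le r}u^{-5/8}\le\frac83r^{3/8}$, with probability $1-e^{-n^{\Omega(1)}}$ we have
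$$A_T\le6C_1d^{-1/2}n^{1/8}r^{3/8}=O\big((d/n)^{1/16}\big).\tag{4}$$
For any fixed $\gamma\in(0,\frac12]$, we can thus choose $c$ so that whp $A_T\le\gamma$ for all sources and all $T$.

**A potential.** For $s\equiv u\pmod2$, let $h_u(s)=\max_{y\ge s}\mathbb P(S_u=y)$. This is decreasing in $s$, and $h_0(s)=\mathbf 1(s\le0)$. For $u\ge1$ and $x=\pm1$,
$$h_{u-1}(s+x)=\Big(1-\frac{xs}u\Big)h_u(s)\ \text{ if }s\ge1,\qquad h_{u-1}(s+x)\ge h_u(s)\ \text{ if }s\le0.\tag{5}$$
By (2), we can fix $C_1$ so that $s^4h_u(s)\le C_1^4u^{3/2}$ for $s\ge1$. For such $s$, with $h=h_u(s)$ and $\beta\ge0$,
$$\beta\,\frac su\,h\le a_u\Big(\frac{\beta^4d^2}{\sqrt n}\Big)^{1/4}h^{3/4}\le a_u\Big(h+\frac{\beta^4d^2}{\sqrt n}\Big).\tag{6}$$

Let $H$ be the set of marked rows with $b_k\equiv T\pmod2$. These rows satisfy $s_k(F_t)\equiv T-t\pmod 2$. While $A_t\le\gamma$, define
$$\theta_t=\frac14\prod_{1\le\tau<t,\ j_{\tau+1}\in G}(1-a_{T-\tau})^{-1}\in[\tfrac14,\tfrac12],\qquad Z_t=\prod_{k\in H}\big(1-\theta_th_{T-t}(s_k(F_t))\big),$$
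$$Y_t=\min\big\{1,\ Z_t\,e^{C_0(\gamma-A_t)m/\sqrt n}\big\}.$$
Once $A_t>\gamma$, set $Y_t=0$. We claim that, for $t<T$,
$$\mathbb EY_{t+1}\le\mathbb EY_t+\mathbb P(\mathcal E^c).\tag{7}$$

Fix a candidate winner $j$ and condition as in the definition of $\beta_{kj}$. On $\{j_{t+1}=j\}$, the conditioning determines $F_t$, $Y_t$ and $A_{t+1}$. We may assume $A_{t+1}\le\gamma$. Put $a=A_{t+1}-A_t$, so that $\theta_t=(1-a)\theta_{t+1}$, and write $h=h_{T-t}(s_k(F_t))$.

By (5), the factor of a row in $H\cap R(F_t)$ cannot increase, so we bound it by its old value. The new factor of a row $k\in H\setminus R(F_t)$ is increasing in $M_{kj}$. By (5) and (6), its mean is at most
$$1-\theta_th+\theta_{t+1}\frac{a\beta_{kj}^4d^2}{\sqrt n}\le(1-\theta_th)\exp\Big(\frac{a\beta_{kj}^4d^2}{\sqrt n}\Big).$$
This includes outsiders, for which $a=\beta_{kj}=0$. On $\mathcal E_j$, the product of these bounds is at most $Z_te^{C_0am/\sqrt n}$. Lemma 1 and the concavity of $\min\{1,\cdot\}$ give
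$$\mathbb E[Y_{t+1};\,j_{t+1}=j,\ \mathcal E_j]\le\mathbb E[Y_t;\,j_{t+1}=j,\ \mathcal E_j].$$
Summing over $j$, and using $Y_{t+1}\le1$ on the remaining event, proves (7).

**Many rows always need rescuing.** Each row lies in $H$ with probability bounded away from zero. So $|H|\ge c_1m$, for an absolute $c_1>0$, except with probability $e^{-\Omega(m)}$. Since $s_k(F_1)\le1$, we have $h_{T-1}(s_k(F_1))=p_{T-1}\ge(2n)^{-1/2}$ on $H$.

Choosing $\gamma$ small and then $C$ large gives $\mathbb EY_1\le e^{-\Omega(m/\sqrt n)}\le n^{-11}$. By (7), $\mathbb EY_T=O(n^{-11})$. If $A_T\le\gamma$, then $Y_T\ge2^{-|H\cap R(F_T)|}$. Markov's inequality gives
$$\mathbb P\big(A_T\le\gamma,\ |H\cap R(F_T)|<10\ln n\big)=O(n^{-4}).$$
Together with (4), this shows that whp $R(F_T)$ contains at least $10\ln n$ marked rows, for every source and every $T<n$. The same holds for $F_0=\emptyset$, since $R(\emptyset)=[m]$.

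**No agent rescues them all.** If $F_{T+1}$ is feasible, then column $j=j_{T+1}$ equals $+1$ throughout $R(F_T)=R(F'_T)$, where $F'$ is the run with $j$ barred and $F'_0=\emptyset$. The set $R(F'_T)$ does not depend on column $j$. On $\mathcal E_j$, all marked rows have $\beta_{kj}\le\frac13$, because $m/d^2\to0$.

The conditional probability of $10\ln n$ prescribed marked entries being $+1$ is therefore at most $(2/3)^{10\ln n}\le n^{-4}$. A union bound over the source, $T$ and $j$ shows that whp no run visits a feasible set. Finally, whp some $b_k=1$, so $\emptyset$ is infeasible too. ∎

## 5 The Threshold for Large Samples

An *inner run* has its source in $G$ and bars all outsiders. It ends at $G$ and is independent of the outsiders' columns. The true run follows it until an outsider wins a step.

For $F\subsetneq G$ of size $t\ge1$ and $j\in G\setminus F$, let $\mu_t=\mathbb E[\mathrm{sc}_j(F)]/m$. Fix a row $k$, drop its index from $b$ and $x$, and write $A=\sum_{l\in F}x_l$. The row needs rescuing when $b=1$ and $A\le1$, or when $b=0$ and $A\ge0$. Hence
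$$\mathbf 1(k\in R(F))\,M_{kj}=x_j\Big[b\,\big(1+\mathbf 1(A\in\{0,1\})\big)-\mathbf 1(A\ge0)\Big].$$
Averaging over $x_j$ first gives
$$\mu_t=q+\tfrac12\mathbb P(S_t,S_{d-1}\in\{0,1\}),\qquad q:=\tfrac12p_{d-1}\sim(2\pi d)^{-1/2}.\tag{8}$$
Harris's inequality, applied to $\{b=1,A<0\}$ and $\{b=0,A>1\}$, gives
$$\mathbb P(k\in R(F))\le\tfrac12+p_t.\tag{9}$$
If $F'\supset F$ has size $t'>t$, then $k\in R(F)\triangle R(F')$ forces $|s_k(F)|\le|s_k(F')-s_k(F)|$. The two sides are independent under $\mathbb Q$. By (1) and (2), under either law,
$$\Pr\big(k\in R(F)\triangle R(F')\big)=O\big(\sqrt{(t'-t)/t}\,\big).\tag{10}$$

**Lemma 5.** Fix $\delta>0$ and let $m/d\to\infty$. Whp, every nonempty $F\subsetneq G$ has some $j\in G\setminus F$ with $\mathrm{sc}_j(F)\ge(1-\delta)m\mu_{|F|}$.

**Lemma 6.** Let $d\ge\varepsilon n$ and $m\ge C_\varepsilon n$. Whp:

- (a) $G$ is the only feasible set;
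- (b) every inner run has a step $t<d$ with $|R(F_t)|=(\frac12+o(1))m$ and winning score at most $(1+o(1))mq+o(\sqrt{m\ln n})$.

*Proof of Theorem 1, part 3.* Fix an inner run. It suffices to show that no outsider ever reaches its winning score. Given the run, an outsider's score at step $t$ is a sum of $|R(F_t)|$ uniform signs. So whp all these scores are at most $\sqrt{6m\ln n}$. If $m\ge100\,d\ln n$, this is below $0.9\,mq$, because $q^2\ge1/(8d)$. Lemma 5 proves the first assertion.

Now let $d\to\infty$ and fix a small $\delta>0$. By (8), $\mu_t\sim q(1+p_t)$ for each fixed $t$, and $\mu_t\ge q$ always. As $p_t\to0$ when $t\to\infty$, we have $\mu_t\ge(1-o(1))q\sqrt{1+2p_t}$ uniformly in $t$. Lemma 5 bounds the winning score at step $t$ from below by
$$(1-\delta-o(1))\sqrt{1+\varepsilon/(2\pi)}\ \sqrt{(1+2p_t)\,m\ln n}.\tag{11}$$

Choose $O(\ln n)$ checkpoints so that every $t<d$ has a checkpoint $t^*$ with $t^*\le t\le(1+\delta)t^*$. By Hoeffding's inequality, whp $|R(F)|$ and $|R(F)\triangle R(F')|$ are within $o(m)$ of their means for all $3^d$ pairs $F\subseteq F'\subseteq G$.

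By (9) and a union bound, whp every outsider's score at every checkpoint is at most $\sqrt{(1+\delta)(1+2p_{t^*})m\ln n}$. By (10), whp it changes by $O(\delta^{1/4}\sqrt{m\ln n})$ between $t^*$ and $t$, for all $t$. If $t\ne t^*$, then $t^*\ge1/\delta$ and $p_{t^*}=O(\sqrt\delta)$. Hence all outsiders' scores at step $t$ are at most
$$(1+O(\delta^{1/4}))\sqrt{(1+2p_t)\,m\ln n},$$
which is below (11) for small $\delta$. ∎

*Proof of Theorem 1, part 4.* By Lemma 6(a), a successful run must start in $G$ and follow its inner run to the end. At the step given by Lemma 6(b), the winning score is at most $(1-\eta)\sqrt{2|R(F_t)|\ln n}$, for some $\eta\in(0,1)$ depending on $\varepsilon$.

Given $b$, the priorities and the columns of $G$, each of the at least $\varepsilon n$ outsiders independently exceeds this bound with probability $n^{-(1-\eta)^2+o(1)}$. The probability that none does is $e^{-n^{\Omega(1)}}$. A union bound over the sources completes the proof. ∎

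## 6 Discussion

The `Waterfall` has two ways to succeed on uniform samples. It can fit order $\sqrt n\ln n$ examples by using outsiders freely, and it can follow the true influencers once it has order $d\ln n$ examples. These ranges meet precisely when $d=O(\sqrt n)$.

For $C'\sqrt n\le d\le n^{1-\varepsilon}$, Theorem 1 locates both ends of the failure window up to constant factors. It does not decide the range $\frac12d\ln(n/d)<m<2\pi d\ln n$ for sublinear $d$. For linear $d$, it leaves open the sample sizes between order $\sqrt n\ln n$ and $C_\varepsilon n$ that part 2 does not cover. We expect failure in both ranges. Our statements are asymptotic, so they do not conflict with the high success rates measured in [1] for $n\le50$.

## Appendix A: Full Proofs

*Proof of Lemma 1.* The two runs agree until $j$ wins. Thus $j_{t+1}=j$ exactly when $j$ loses steps $1,\dots,t-1$ against the barred run and wins step $t$. The first condition is decreasing in column $j$. The second depends only on its entries in $R(F'_t)$. Condition on those entries and apply Harris's inequality to the rest. ∎

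*Proof of Lemma 2.* We first show that the ghost rarely ties in score at an imperfect step $t$. Put $r=|R_t|$, $z=\lfloor w_t\rfloor\le r-2$ and $S=\sum_{k\in R_t}x_k$. The function $y\mapsto\mathbb E[f\mid S=y]$ is decreasing and vanishes for $y>z$. Applying Harris's inequality conditionally on $S\le z$, and then a binomial identity, gives
$$-\nu\sqrt r\le\mathbb E[fS]\le\mathbb Ef\cdot\mathbb E[S\mid S\le z]\le\tfrac12\mathbb E[S;S\le z]=-\frac{r-z}4\,\mathbb P(S=z).$$
If $z\le r/2$, then $\mathbb P(S=z)\le8\nu$. Otherwise $\mathbb P(S=z)\le\min\{2\nu\sqrt r,e^{-r/8}\}$, and the geometric mean of these bounds is at most $2\sqrt\nu$. In both cases,
$$\mathbb P(S=z)\le8\sqrt\nu.\tag{12}$$

For each imperfect $t$, let $\xi_t$ indicate that the ghost's priority exceeds $w_t-\lfloor w_t\rfloor$, and put $\alpha_t=\mathbb E\xi_t$. Let $f_\xi(x)$ be the probability of losing every step, given $x$ and $\xi$. Each $f_\xi$ is decreasing, and $\mathbb E_\xi f_\xi=f$.

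Let $\Delta_t\ge0$ be the decrease in $f_\xi$ when $\xi_t$ changes from $0$ to $1$. By (12), $\|\Delta_t\|_1\le8\sqrt\nu$. Also, $\alpha_t\mathbb E_\xi\|\Delta_t\|_1$ is the probability that the ghost wins a tie at step $t$ and loses all other steps. These events are disjoint. The Efron–Stein inequality [11] and (3) give
$$\sum_{|U|\le1}\operatorname{Var}_\xi\hat f_\xi(U)\le\sum_t\alpha_t\,\mathbb E_\xi\sum_{|U|\le1}\hat\Delta_t(U)^2\le3\sum_t\alpha_t\,\mathbb E_\xi\|\Delta_t\|_1^{3/2}\le9\nu^{1/4}.\tag{13}$$
Since $f_\xi(x)=0$ with probability at least $\gamma$,
$$\mathbb E_\xi\operatorname{Var}_xf_\xi=\mathbb E_{\xi,x}(f_\xi-\mathbb Ef)^2-\operatorname{Var}_\xi\hat f_\xi(\emptyset)\ge\gamma/4-9\nu^{1/4}.\tag{14}$$

For decreasing $g:\{\pm1\}^m\to[0,1]$, the derivative $D_kg=\frac12(g|_{x_k=1}-g|_{x_k=-1})$ satisfies $\|D_kg\|_2^2\le\|D_kg\|_1=|\hat g(k)|$. Split the identity $\operatorname{Var}g=\sum_k\sum_{U\ni k}\hat g(U)^2/|U|$ at $|U|=\ell$, and apply (3) to each $D_kg$. This gives
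$$\operatorname{Var}g\le\frac1\ell\sum_k|\hat g(k)|+3^\ell\sum_k|\hat g(k)|^{3/2}.$$

Take $g=f_\xi$ and $\ell=\frac1{20}\ln(1/\nu)$, so that $3^\ell\le\nu^{-1/16}$. By monotonicity, $\mathbb E_\xi\sum_k|\hat f_\xi(k)|=I:=\sum_k|\hat f(k)|$. By (13), $\mathbb E_\xi\sum_k\hat f_\xi(k)^2\le10\nu^{1/4}$. Cauchy–Schwarz and (14) yield
$$\gamma/4-9\nu^{1/4}\le I/\ell+\sqrt{10I}\,\nu^{1/16}.$$
For small $\nu$, this forces $I\ge\gamma\ell/5$. ∎

*Proof of Lemma 3.* Let $W$ be the sum of all columns, $V'$ the sum of the columns in $G\setminus F_t$, and $s=(s_k(F_t))_k$. Coordinatewise,
$$-V\le-W+V'+s_++\mathbf 1.$$
We claim that each $y\in\{-W,V',s_+\}$ satisfies
$$\mathbb E_{\mathbb Q}\,e^{\langle v,y\rangle}\le2^me^{n\|v\|^2/2}\quad\text{for all }v\ge0.$$
For $-W$ this is immediate. Given $G$, $b$, the priorities, and the first $t$ agents with their columns, the other columns are independent and each is uniform on a decreasing set. Harris's inequality then gives the claim for $V'$.

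For $s_+$, consider $\prod_k\cosh(v_ks_k(F_\tau)_+)$. In one step, the factor of a row needing rescue grows from $1$ to at most $\cosh v_k$. Every other factor is increasing in the new entry, and a uniform entry multiplies it by $\cosh v_k$ on average. By Lemma 1 and induction, the product has mean at most $\prod_k(\cosh v_k)^n$. The claim follows from $e^z\le2\cosh z$.

For each $J\subseteq[m]$, take a $\frac12$-net of size at most $5^{|J|}$ of the nonnegative unit vectors supported in $J$. This gives at most $6^m$ vectors. If $V_-\ne0$, one of them satisfies $\langle v,-V\rangle\ge\|V_-\|/2$. By Chernoff's bound and (1),
$$\mathbb P\big(\|V_-\|>6z+2\sqrt m\big)\le3\cdot48^me^{-z^2/(2n)}.$$
Take $z$ to be a large constant multiple of $\sqrt{n(m+\ln n)}$. ∎

*Proof of Lemma 4.* Let $D$ consist of $b$, $M$ and the priorities. Let $L_G$ be the density of $D$ given $G$, relative to its law under $\mathbb Q$, and let $L$ be the average of $L_G$ over $G$.

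Take two sets $G,G'$ of size $d$ with overlap $X=|G\cap G'|$. Then $\mathbb E_{\mathbb Q}[L_GL_{G'}]=(1+\rho)^m$, where $\rho$ is the correlation of their majority indicators. If $g$ is the indicator for $G$, the covariance is $\sum_{\emptyset\ne U\subseteq G\cap G'}\hat g(U)^2$. By the symmetry of $g$, this is at most $(X/d)\operatorname{Var}g$. So $\rho\le X/d$.

For independent uniform $G,G'$, the overlap is hypergeometric, and $\mathbb Ee^{\lambda X}\le\exp(e^\lambda d^2/n)$. Since $e^{m/d}\le\sqrt{n/d}$,
$$\mathbb E\big[\mathbb E_{\mathbb Q}[L_GL_{G'}];X>r\big]\le e^{-r}\,\mathbb Ee^{(1+m/d)X}\le\exp\big(-r+ed\sqrt{d/n}\big)\le e^{-r/4}.$$
Now draw $D$ from $\mathbb P$, and draw $G,G'$ independently from the conditional law of the influencer set given $D$. This triple has density $L_GL_{G'}/L$ relative to the independent law just used. As $\mathbb P(L<e^{-r/8})\le e^{-r/8}$, we get $\mathbb P(X>r)\le2e^{-r/8}$.

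Given $D$, let $\zeta$ be the probability of the event in the lemma. If $\zeta>0$, let $y$ be the mean of the indicator vector of $G$ conditional on that event. Then $\|y\|^2\ge2r$, so
$$2r\zeta^2\le\zeta^2\|y\|^2=\mathbb E[X;\ G\text{ and }G'\text{ both satisfy the event}\mid D]\le r\zeta^2+d\,\mathbb P(X>r\mid D).$$
Thus $\mathbb E\zeta^2\le2de^{-r/8}$, and Cauchy–Schwarz completes the proof. ∎

*Proof of Lemma 5.* Fix $F$ of size $t$ and put $u=d-t$. The scores of $G\setminus F$ sum to $\sum_kZ_k$, where
$$Z_k=\mathbf 1(k\in R(F))\,\big(s_k(G)-s_k(F)\big)\ge0.$$
These variables are independent, with mean $u\mu_t\ge u/\sqrt{8d}$.

Let $A$ and $B$ be the sums of $x_{kj}$ over $F$ and $G\setminus F$. Then $Z_k^2\le B^2\,\mathbf 1(|A|\le|B|+1)$. Hence $\mathbb EZ_k^2=O(u^{3/2}/\sqrt d)$, by (2) if $t\ge d/2$ and by $\mathbb EB^2=u$ otherwise. Chernoff's method, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives
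$$\mathbb P\Big(\sum_kZ_k<(1-\delta)mu\mu_t\Big)\le\exp\Big(-\frac{\delta^2m(\mathbb EZ_1)^2}{2\,\mathbb EZ_1^2}\Big)\le\exp\Big(-\Omega\Big(\delta^2\,\frac md\sqrt{ud}\Big)\Big).$$
There are $\binom du\le(ed/u)^u\le e^{2\sqrt{ud}}$ choices of $F$. Since $m/d\to\infty$, the sum over all $F$ tends to zero. ∎

*Proof of Lemma 6.* (a) Let $u=|F\triangle G|\ge1$. In one row, let $A,B,B'$ be the sums of $x_j$ over $F\cap G$, $F\setminus G$ and $G\setminus F$. With probability $\Omega(1)$, we have $B\ge0\ge B'$ and $B-B'\ge\sqrt u/2$.

For such a pair $(B,B')$, the sets $F$ and $G$ predict different updates when $1-B\le A\le-B'$. For the equally likely pair $(-B,-B')$, they do so when $-B\le-A\le-1-B'$. These two integer intervals cover $[-B,-B']$, which contains $0$ and has length at least $\max\{1,\sqrt u/2\}$. Since $A$ is symmetric, the predictions differ with probability $\Omega(\sqrt{u/n})$.

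So $F$ is feasible with probability $\exp(-\Omega(m\sqrt{u/n}))$. There are at most $e^{2\sqrt{un}}$ such sets. A union bound proves (a) for large $C_\varepsilon$.

(b) Put $t_0=\lceil d/\ln^2n\rceil$ and $\ell=\lceil d/\ln^{5/2}n\rceil$. There are $\exp(O(t_0\ln\ln n))=e^{o(m)}$ sets $F\subseteq G$ with $t_0\le|F|\le2t_0$. For each of them, $\mathbb P(k\in R(F))\to\frac12$ by the central limit theorem, and $\mu_{|F|}\sim q$ by (8). By Hoeffding's inequality, whp all of them have $|R(F)|=(\frac12+o(1))m$.

Fix $F^0\subseteq G$ of size $t_0$ and distinct $i_1,\dots,i_\ell\in G\setminus F^0$. Let $F^\tau=F^0\cup\{i_1,\dots,i_\tau\}$. Then $\sum_\tau\mathrm{sc}_{i_\tau}(F^{\tau-1})=\sum_k(Z'_k+Z''_k)$, where
$$Z'_k=\mathbf 1(k\in R(F^0))\sum_\tau M_{ki_\tau},\qquad Z''_k=\sum_\tau\big[\mathbf 1(k\in R(F^{\tau-1}))-\mathbf 1(k\in R(F^0))\big]M_{ki_\tau}.$$
This total has mean $(1+o(1))\ell mq$.

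Under $\mathbb Q$, both $Z'_k$ and $Z''_k$ are sums of $\ell$ martingale differences bounded by $1$. By (1), under $\mathbb P$ both have tails at most $8e^{-z^2/(2\ell)}$. Likewise $\mathbb E(Z'_k)^2\le4\ell$, and (10) gives $\mathbb E(Z''_k)^2=O(\ell\ln^{-1/4}n)$.

Let $Z$ be either variable, with $v=\mathbb EZ^2$. For $0<\lambda\le\ell^{-1/2}$, Cauchy–Schwarz gives $\mathbb E[Z^2e^{\lambda|Z|}]=O(\sqrt{v\ell})$. Hence $\mathbb Ee^{\lambda Z}\le\exp(\lambda\mathbb EZ+O(\lambda^2\sqrt{v\ell}))$. Except with probability $e^{-\Lambda}$, the sum over the rows therefore exceeds its mean by at most
$$O(\lambda m\sqrt{v\ell})+\Lambda/\lambda.$$
We apply this twice.

- The variables $Z'_k$ depend only on the sets $F^0$ and $F^\ell$, for which there are $\exp(O(t_0\ln\ln n))$ choices. Take $\Lambda=\ell\ln^{3/4}n$ and $\lambda=(\ln n)^{3/8}/\sqrt m$.
- For $Z''_k$ there are at most $\exp((1+o(1))\ell\ln n)$ choices. Take $\Lambda=2\ell\ln n$ and $\lambda=(\ln n)^{9/16}/\sqrt m$.

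In both cases, whp the excess is $o(\ell\sqrt{m\ln n})$ for all choices simultaneously. This applies in particular to steps $t_0,\dots,t_0+\ell-1$ of every inner run. One of these steps has a winning score no larger than their average, which proves (b). ∎
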